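# Errorless Spectral Computation at the Cost of a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling the entries of a matrix makes each step of an iterative method cheap, but it changes the answer. Achlioptas and McSherry asked whether the omitted entries can be put back so as to reach the exact answer faster, and at what rate. We give every entry its own rate and show that the sample never has to grow. Apart from polylogarithmically many passes over the input, the usual number of Krylov steps suffices, each taken on a sample no larger than theirs at constant accuracy, up to logarithms. The method solves any nonsingular system $(I-A)x=b$, and so applies the optimal low rank approximation of a matrix to a vector to any precision. For a simple graph with $n$ vertices and $N$ edges, it solves indefinite shifted Laplacian systems in the lower spectrum in time $\widetilde O(N+n/\gamma)$, where $\gamma$ is the relative gap. A single spectral sparsifier of accuracy $\gamma$ can need order $n/\gamma^2$ edges. Our analysis combines a fractional-order iteration with the observation that sampling noise lands almost entirely in directions that are forgotten quickly.

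## 1 Introduction

The spectral structure of a large matrix is often visible in a small random fraction of its entries. Computing that structure precisely seems to take much more. If the singular values of interest differ from the rest by one percent, the sampling error must be pushed below one percent, and the sample becomes ten thousand times larger.

Is this growth necessary? It is the natural price of replacing the matrix by one fixed substitute. An iterative method, however, takes many steps when the gap is small, and it may look at different entries in each. We show that this freedom is enough to keep the sample small and still converge to the exact answer.

### 1.1 Errorless Approximations

Let $A$ be an $m\times n$ matrix with $N$ non-zero entries and singular values $\sigma_1\ge\sigma_2\ge\cdots$. We write $|A|$ for its spectral norm, $|A|_F$ for its Frobenius norm, and $A_k$ for its optimal rank $k$ approximation. Let $\psi_A$ be the least norm of an $m\times n$ matrix whose entries all have magnitude $\max_{i,j}|A(i,j)|$.

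Achlioptas and McSherry [1] showed that keeping a fraction $p\approx(\psi_A/\sigma_k)^2$ of the entries perturbs $A$ by a small constant times $\sigma_k$, provided $p(m+n)$ is at least polylogarithmic. They then proposed restoring entries during the iteration in order to obtain $A_k$ itself, and left the choice of rate open.

The difficulty is the relative gap $\gamma$ between $\sigma_k$ and $\sigma_{k+1}$. An error of $\gamma\sigma_k$ calls for a fraction $p/\gamma^2$, which is the whole matrix once $\gamma<\sqrt p$. The later variance-reduced methods also stop being nearly linear at this point. Ours remains nearly linear down to $\gamma\approx p$.

### 1.2 Our Results

Throughout, $0<\gamma\le 1/2$ is given. Times are expected numbers of arithmetic operations, and algorithms succeed with probability $1-\epsilon$. The notation $\widetilde O$ hides powers of logarithms of the dimensions, of $1/\gamma$ and $1/\epsilon$, and of the scales in the statement ($1+|A|$, $\sigma_1/\sigma$, $|z|$ or $\lambda$).

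Our first result concerns linear systems. It assumes neither symmetry nor definiteness.

**Theorem 1** *Let $A$ be a complex $n\times n$ matrix with $N$ non-zero entries and $|(I-A)^{-1}|\le1/\gamma$. Let $d_i$ be the number of non-zeros in row $i$ plus the number in column $i$. Let $\rho_i^2$ be the sum of the squared lengths of this row and column, and put $S=\sum_i d_i\rho_i^2$. Then $(I-A)^{-1}b$ can be computed to relative error $\epsilon$ in time*
$$\widetilde O\Big(N+\frac{S+n(1+|A|)}{\gamma}\Big).$$

The standard Krylov bound is $\widetilde O((N+n)(1+|A|)/\gamma)$. Our rates are explicit: entry $(i,j)$ is reintroduced at a rate proportional to
$$\rho_i^2+d_j|A(i,j)|^2+\gamma .$$

Our second result applies this to low rank approximation.

**Theorem 2** *Let $A$ be a real $m\times n$ matrix with $N$ non-zero entries. Let $\sigma\le\sigma_1$ be such that no singular value lies in $((1-\gamma)\sigma,(1+\gamma)\sigma)$, and let $k$ of them exceed $\sigma$. Put*
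$$S_\sigma=\frac1{\sigma^2}\sum_{v\ \text{a row or column of }A}\mathrm{nnz}(v)\,|v|^2\;+\;(m+n)\frac{\sigma_1}{\sigma}.$$
*For any $x$, the vector $A_kx$ can be computed to within $\epsilon|A||x|$ in time $\widetilde O(N+S_\sigma/\gamma)$, however large $k$ is. Given $k$, a factorization of $A_k$ with error $\epsilon|A|$ can be computed in time $\widetilde O(k(N+S_\sigma/\gamma)+nk^2)$.*

Every row and column has length at most $\psi_A$. So the first term of $S_\sigma$ is at most $2N(\psi_A/\sigma)^2$, the order of the constant-accuracy sample in [1]. The second term pays for vector operations.

For graphs we obtain a bound with no matrix parameter in it. Let $W$ be the adjacency matrix, $D$ the diagonal matrix of degrees, $L=D-W$, and $\mathcal L=D^{-1/2}LD^{-1/2}$. The eigenvalues of $\mathcal L$ are $0=\lambda_1\le\lambda_2\le\cdots$.

**Theorem 3** *Let $G$ be a connected simple graph with $n$ vertices and $N$ edges. Let $z\neq0$ have real part at most $1/2$ and distance at least $\gamma|z|$ from the spectrum of $\mathcal L$. Then $(\mathcal L-z)^{-1}b$ can be computed to relative error $\epsilon$ in time $\widetilde O(N+n/\gamma)$.*

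Here the gap is relative to $|z|$, which may be polynomially small. Any number of eigenvalues may lie below $z$.

**Corollary 4** *Let $G$ be as above.*

*(i) If $\lambda\le1/2$ and no eigenvalue lies in $((1-\gamma)\lambda,(1+\gamma)\lambda)$, then the projection of $x$ onto the eigenvectors below $\lambda$ can be computed to within $\epsilon|x|$ in time $\widetilde O(N+n/\gamma)$.*

*(ii) If $\lambda_2\le1/2$, then a unit vector $x\perp\ker\mathcal L$ with $x^T\mathcal Lx\le(1+\gamma)\lambda_2$ can be computed in time $\widetilde O(N+\sqrt{Nn/\gamma})$.*

### 1.3 Related Work

The sampling distributions of [1] have been refined many times; see Braverman et al. [5]. The resulting sample sizes are quadratic in the inverse accuracy.

Variance reduction gives logarithmic dependence on $\epsilon$. For the top singular vector, with $r=|A|_F^2/\sigma_1^2$, Garber et al. [9] obtain time $\widetilde O(N+nr/\gamma^2)$, or $\widetilde O(N+N^{3/4}(nr)^{1/4}/\sqrt\gamma)$ with acceleration. Allen-Zhu and Li [2] extend this to rank $k$. Gupta and Sidford [11] and Carmon et al. [6] combine variance reduction with the sampling of individual entries. The eigenvector bound of [11] retains the factor $1/\gamma^2$.

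The closest work to Theorem 2 is that of Jin and Sidford [14], who improve on polynomial methods [3] by solving shifted systems. They project onto the singular vectors above $\sigma$ in time
$$\widetilde O\Big(N+\sqrt{N\cdot n|A|_F^2/\sigma^2}\cdot\frac{\sigma_1}{\sigma\gamma}\Big).$$
For square $A$, their second term is at least $\sqrt{NS_\sigma}/(2\gamma)$, against our $S_\sigma/\gamma$. In the setting of Section 1.1, a step costs them a fraction $\sqrt p$ of a pass and costs us a fraction $p$. Their bound can be better for very tall matrices. Block methods can be better when few singular values are large, and methods with $1/\sqrt\gamma$ dependence can form $A_k$ explicitly faster when $\gamma$ is very small.

For graphs, the solver of Spielman and Teng [20] inside a Krylov method gives time $\widetilde O(N/\gamma)$ for Theorem 3 and $\widetilde O(N/\sqrt\gamma)$ for Corollary 4(ii). Sparsification [19] reduces $N$ to $\widetilde O(n/\gamma^2)$. We know of no earlier algorithm for these problems that is nearly linear for $\gamma$ polynomially smaller than $\sqrt{n/N}$. Ours is nearly linear down to $\gamma=n/N$. Size roughly $n/\gamma$ is known for spectral sketches [4, 13, 7], which preserve individual quadratic forms. We borrow from [4, 13] the idea of splitting a graph into expanders and subtracting their means.

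Three other ingredients are known. The estimator that remembers one old value per term is that of SAGA [8]. Fractional differences and their sectors of stability are classical [15, 17]. So is the frequency-domain analysis of multiplicative noise [21]. Our contribution is the choice of rates and the proof that such low rates are stable.

**Paper Outline.** Section 2 explains the idea and proves two lemmas. Section 3 proves a general theorem and deduces Theorems 1 and 2. Section 4 treats graphs, and Section 5 gives implementation details. One combinatorial estimate is proved in the appendix.

## 2 Stale Entries and Slow Directions

We begin informally. Suppose that $|A|=O(1)$ and that all rows and columns have length $\rho\ll1$. Keeping a fraction $\rho^2$ of the entries makes the error in a product $Ax$ comparable to $|x|$. This looks fatal, since an iteration for $(I-A)x=b$ remembers errors for $1/\gamma$ steps.

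But it remembers them for that long only in the *slow* directions, those that $I-A$ nearly annihilates. The error is a sum of uncorrelated multiples of coordinate vectors $\mathbf 1_i$, and $|A\mathbf 1_i|=\rho$. So only about a $\rho^2$ fraction of its energy is slow, and it takes $1/\rho^2$ steps to do any damage.

In $1/\rho^2$ steps, a typical entry is also sampled once. If each entry remembers its last contribution, we need only sample the *change* since then. The noise is then proportional to the recent movement of the iterate, and the two die out together.

To make this precise, we write $\lesssim$ for inequality up to an absolute constant, $\oint$ for the average over $|\zeta|=1$, and $\omega=|1-\zeta|$. For $0<\delta\le1$ and $0<\beta\le1/5$,
$$\oint\frac1{(\omega+\delta)^2}\lesssim\frac1\delta,\qquad\oint\frac1{\omega+\delta}\lesssim\log\frac2\delta,\qquad\oint\frac{\omega^{-2\beta}}{(\omega+\delta)^2}\lesssim\delta^{-1-2\beta}.\tag{1}$$

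### 2.1 The Cost of Staleness

A copy that is refreshed with probability $p$ misses only the frequencies above $p$.

**Lemma 5** *Let $q_0,q_1,\dots$ be complex random variables on a finite probability space, and let $Q(\zeta)=\sum_t q_t\zeta^t$. Assume that $(1-\zeta)Q(\zeta)$ is analytic in the unit disk and continuous on its closure. For $t<T$, let $\xi_t$ be Bernoulli with mean $p>0$, independent of $(q_0,\dots,q_t,\xi_0,\dots,\xi_{t-1})$. Put $s_0=0$ and $s_{t+1}=s_t+\xi_t(q_t-s_t)$. Then*
$$\sum_{t<T}\mathbf E|q_t-s_t|^2\lesssim\oint\frac{\omega^2}{(\omega+p)^2}\,\mathbf E|Q(\zeta)|^2.$$

**Proof:** Define $\bar q_0=0$ and $\bar q_{t+1}=\bar q_t+p(q_t-\bar q_t)$. Put $f_t=q_t-\bar q_t$ and $g_t=s_t-\bar q_t$. Then $g_{t+1}$ equals $(1-p)f_t$ if $\xi_t=1$, and $g_t-pf_t$ otherwise. Since $|g-pf|^2\le(1+p/2)|g|^2+3p|f|^2$,
$$\mathbf E|g_{t+1}|^2\le(1-p/2)\,\mathbf E|g_t|^2+4p\,\mathbf E|f_t|^2 .$$
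Summing gives $\sum_{t<T}\mathbf E|g_t|^2\le8\sum_{t<T}\mathbf E|f_t|^2$. As $q_t-s_t=f_t-g_t$, the sum in the lemma is at most $18\sum_t\mathbf E|f_t|^2$.

The generating function of $(f_t)$ is $(1-\zeta)Q(\zeta)/(1-(1-p)\zeta)$. On the circle, its denominator has modulus at least $\max(p,\omega-p)\ge(\omega+p)/3$. Parseval's identity completes the proof. □

### 2.2 A Fractional Iteration

Our entries will have widely different rates, so the iteration must be well damped at every time scale, for eigenvalues of both signs. A difference of order slightly less than one achieves this. For $0<\beta\le1/5$ let
$$\varphi(\zeta)=\mathrm i\,(1-\zeta)^{1-\beta}=\sum_{j\ge0}\varphi_j\zeta^j .$$
On the closed disk, $|\varphi|=\omega^{1-\beta}\ge\omega/2$.

**Lemma 6** *Let $h=\beta/(8a)$. For real $\mu$ with $|\mu|\le a$, and for $|\zeta|\le1$,*
$$|\varphi(\zeta)+h\zeta\mu|\ge\frac\beta4\big(|\varphi(\zeta)|+h|\mu|\big).$$

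**Proof:** For $\zeta\ne1$, the argument of $\varphi$ lies in $[\beta\pi/2,\pi-\beta\pi/2]$. Hence
$$|\varphi+h\mu|\ge\sin(\beta\pi/2)\max(|\varphi|,h|\mu|)\ge\tfrac\beta2(|\varphi|+h|\mu|),$$
and this also holds at $\zeta=1$. Replacing $h\mu$ by $h\zeta\mu$ changes the left side by at most $ha\omega\le\beta|\varphi|/4$. □

## 3 Computing Errorless Approximations

### 3.1 Rates of Reintroduction

We state the main technical theorem for sums of rank one terms, so that it covers both entries and edges. To *use* a term $uv^*$ is to compute one inner product with $v$ and add multiples of $u$ to two vectors.

**Theorem 7** *Let $A$ be $n\times n$ with $1+|A|\le a$ and $|(I-A)^{-1}|\le1/\gamma$. Suppose that*
$$A=B+\sum_{e\in E_1}u_ev_e^*,\qquad A^*=B^*+\sum_{e\in E_2}u_ev_e^* .$$
*Suppose that each $e\in E=E_1\sqcup E_2$ has a weight $w_e>0$ and a known rate $r_e\ge\gamma$ such that, for all $e\in E$ and all vectors $y$,*
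$$|Au_e|^2+|A^*u_e|^2+\gamma|u_e|^2\le w_e,\tag{2}$$
$$\sum_{f\in E}\frac{w_f}{r_f^2}\,|v_f^*y|^2\le|y|^2,\tag{3}$$
$$\sum_{f\in E}\frac{w_f}{r_f}\,|v_f^*u_e|^2\le w_e.\tag{4}$$
*Then $(I-A)^{-1}b$ can be computed to relative error $\epsilon$ with $\widetilde O(a/\gamma)$ products with $B$ and $B^*$, an expected $\widetilde O(r_e/\gamma)$ uses of each term $e$, and $\widetilde O(na/\gamma)$ further operations.*

**Proof:** We first make the system Hermitian. Let
$$J=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad H=\begin{bmatrix}0&A\\A^*&0\end{bmatrix},\qquad H_0=\begin{bmatrix}0&B\\B^*&0\end{bmatrix},\qquad M=J-H .$$
The eigenvalues of $M$ have modulus in $[\gamma,a]$. Replace $b$ by $(b,0)$, so that the solution we want is the second block of $x_*=M^{-1}b$.

For $e\in E_1$, replace $u_e,v_e$ by $(u_e,0),(0,v_e)$. For $e\in E_2$, replace them by $(0,u_e),(v_e,0)$. Then $H=H_0+\sum_eu_ev_e^*$, and (3) continues to hold.

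*The iteration.* For large absolute constants $c_1,c_2$, set
$$\beta=\frac1{\log(100a/\gamma)},\quad h=\frac\beta{8a},\quad\Lambda=\frac{c_1}{\beta^3},\quad p_e=\min(1,\Lambda hr_e),\quad T=\Big\lceil\frac{c_2}{\beta^2h\gamma}\Big\rceil.$$
Note that $\log(1/(h\gamma))\le2/\beta$.

Start with $x_0=0$ and stored scalars $s_{e,0}=0$. At each step $t<T$, draw independent Bernoulli variables $\xi_{e,t}$ with means $p_e$, and put
$$y_t=H_0x_t+\sum_e\Big(s_{e,t}+\frac{\xi_{e,t}}{p_e}(v_e^*x_t-s_{e,t})\Big)u_e,$$
$$s_{e,t+1}=s_{e,t}+\xi_{e,t}(v_e^*x_t-s_{e,t}).$$
Define $x_{t+1}$ by
$$\sum_{j=0}^{t+1}\varphi_j\,x_{t+1-j}=h\,(b-Jx_t+y_t).\tag{5}$$
We will show that the average $\bar x$ of $x_0,\dots,x_{T-1}$ satisfies
$$\mathbf E|\bar x-x_*|^2\le|x_*|^2/4.\tag{6}$$

*The noise.* We have $y_t=Hx_t+\sum_e\eta_{e,t}u_e$, where
$$\eta_{e,t}=(\xi_{e,t}/p_e-1)(v_e^*x_t-s_{e,t}).$$
Given the past, the variables $\eta_{e,t}$ of step $t$ are independent and have mean zero. So all the $\eta_{e,t}$ are uncorrelated. Define
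$$\eta_e(\zeta)=\sum_{t<T}\eta_{e,t}\zeta^t,\qquad \mathcal E_e=\sum_{t<T}\mathbf E|\eta_{e,t}|^2,\qquad\Phi=\sum_ew_e\mathcal E_e<\infty.$$
For each $\zeta$ on the circle, the $\eta_e(\zeta)$ are uncorrelated, with mean zero and variances $\mathcal E_e$.

For the analysis only, continue (5) for $t\ge T$ with $y_t=Hx_t$. Then $X(\zeta)=\sum_tx_t\zeta^t$ satisfies
$$X=R\Big(\frac{Mx_*}{1-\zeta}+\sum_e\eta_eu_e\Big),\qquad R=h\zeta(\varphi+h\zeta M)^{-1}.\tag{7}$$
Let $R_0=h\zeta(\varphi+h\zeta J)^{-1}$. By Lemma 6, both $R$ and $R_0$ are analytic in the disk and continuous on its closure, and
$$|R|\lesssim\frac h{\beta(\omega+h\gamma)},\qquad|R_0|\lesssim\frac h{\beta(\omega+h)},\qquad|RM|\lesssim\frac1\beta,\qquad|I-RM|\lesssim\frac{\omega^{1-\beta}}{\beta(\omega+h\gamma)}.\tag{8}$$

The resolvent identity reads $R=R_0+RHR_0$. Writing $g_e=R_0u_e$, it splits (7) as $X=X_1+X_2$, where
$$X_1=\sum_e\eta_eg_e,\qquad X_2=\frac{RMx_*}{1-\zeta}+\sum_e\eta_eRHg_e .$$
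Thus $X_1$ is the noise that stays where it was created, and $X_2$ is everything else.

Since $R_0$ is a linear combination of $I$ and $J$, both blocks of $g_e$ are multiples of the original vector $u_e$. The two coefficients have squared moduli summing to at most $|R_0|^2$. So (2) and (4) give
$$|Hg_e|^2+\gamma|g_e|^2\le|R_0|^2w_e,\qquad\sum_f\frac{w_f}{r_f}|v_f^*g_e|^2\le|R_0|^2w_e.\tag{9}$$

*The noise does not sustain itself.* If $p_f=1$ then $\mathcal E_f=0$. Otherwise $p_f=\Lambda hr_f\ge h\gamma$, and Lemma 5 with $q_t=v_f^*x_t$ gives
$$\mathcal E_f\lesssim\frac1{p_f}\oint\frac{\omega^2}{(\omega+p_f)^2}\mathbf E|v_f^*X|^2\lesssim\frac1{p_f}\oint\mathbf E|v_f^*X_1|^2+\frac1{p_f^2}\oint\frac{\omega^2}{\omega+h\gamma}\mathbf E|v_f^*X_2|^2 .$$
Multiply by $w_f$ and sum over $f$. Using (9) for the first term and (3) for the second,
$$\Phi\lesssim\frac\Phi{\Lambda h}\oint|R_0|^2+\frac1{\Lambda^2h^2}\oint\frac{\omega^2}{\omega+h\gamma}\mathbf E|X_2|^2 .$$
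By (1) and (8), $\oint|R_0|^2\lesssim h/\beta^2$. By (8) and (9),
$$\mathbf E|X_2|^2\lesssim\frac{|x_*|^2}{\beta^2\omega^2}+\frac{h^2\,\Phi}{\beta^4\omega^2}.$$
Since $\oint(\omega+h\gamma)^{-1}\lesssim1/\beta$, we obtain
$$\Phi\lesssim\Big(\frac1{\Lambda\beta^2}+\frac1{\Lambda^2\beta^5}\Big)\Phi+\frac{|x_*|^2}{\Lambda^2h^2\beta^3}.$$
For large $c_1$, the first term can be absorbed into the left side. Therefore
$$\Phi\lesssim\beta^3|x_*|^2/h^2.\tag{10}$$

*The error.* The function $X-x_*/(1-\zeta)$ is analytic in the disk and bounded by a multiple of $\omega^{-\beta}$. So Parseval's identity applies, and
$$\sum_{t\ge0}\mathbf E|x_t-x_*|^2=\oint\frac{|(I-RM)x_*|^2}{\omega^2}+\sum_e\mathcal E_e\oint|Ru_e|^2 .$$
By (1), (8) and $(h\gamma)^{-\beta}\lesssim1$, the first term is $\lesssim|x_*|^2/(\beta^2h\gamma)$.

For the second term, (9) gives $|Ru_e|^2\le2w_e|R_0|^2(1/\gamma+|R|^2)$. The average of this over the circle is $\lesssim w_eh/(\beta^4\gamma)$. By (10), the second term is then $\lesssim|x_*|^2/(\beta h\gamma)$. Dividing by $T$ and using convexity proves (6) for large $c_2$.

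Now compute the residual $b-M\bar x$ exactly, solve for the correction in the same way, and repeat. After $O(\log(1/\epsilon))$ rounds, the expected squared error is at most $\epsilon^3|x_*|^2$, and Markov's inequality gives the stated accuracy. Each round has $T=\widetilde O(a/\gamma)$ steps and uses term $e$ an expected $1+Tp_e=\widetilde O(r_e/\gamma)$ times. Section 5.1 accounts for the remaining work. □

### 3.2 Entrywise Sampling

**Proof of Theorem 1:** Take $B=0$, with one term for each non-zero entry of $A$ and of $A^*$. If the entry has position $(i,j)$ and value $\alpha$, let
$$u_e=\mathbf 1_i,\qquad v_e=\bar\alpha\,\mathbf 1_j,\qquad w_e=\rho_i^2+\gamma,\qquad r_e=w_e+d_j|\alpha|^2 .$$
Condition (2) holds with equality.

We have $w_e/r_e\le1$ and $|\alpha|^2/r_e\le1/d_j$. Exactly $d_j$ terms have $v_e$ supported on coordinate $j$, so (3) follows. The values of those terms have squared moduli summing to $\rho_j^2$, so (4) follows.

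Finally, $\sum_er_e=2S+2\gamma N$, and each use of a term takes constant time. The power method supplies a suitable $a=O(1+|A|)$ in time $\widetilde O(N+n)$. □

**Proof of Theorem 2:** Let $H=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$, whose non-zero eigenvalues are the $\pm\sigma_i$. For $z=\sigma+\mathrm iy$ with $y\ge\gamma\sigma$, we have $|(I-H/z)^{-1}|\le|z|/y\le2/\gamma$. So Theorem 1 applies $(H-z)^{-1}$ to a vector in time $\widetilde O(N+S_\sigma/\gamma)$.

Let $y_j=2^j\gamma\sigma$ for $j=0,1,\dots$, stopping at the first value that exceeds $2\sigma_1$. Put
$$F(t)=\frac14\sum_j\mathrm{Re}\,\frac{y_j}{t-\sigma-\mathrm iy_j}=\frac14\sum_j\frac{y_j(t-\sigma)}{(t-\sigma)^2+y_j^2}.$$
Every summand has the sign of $t-\sigma$ and modulus at most $\min(y_j/|t-\sigma|,\,|t-\sigma|/y_j)$. Hence $|F|\le1$. At an eigenvalue $t$ of $H$, some $y_j$ is within a factor $2$ of $|t-\sigma|$, so $|F(t)|\ge1/10$.

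Let $P(s)$ be the probability that a binomial variable with parameters $\nu$ and $(1+s)/2$ exceeds $\nu/2$. This is a polynomial of degree at most $\nu$, with coefficients of size $2^{O(\nu)}$. For $\nu=O(\log(1/\epsilon))$, Hoeffding's inequality shows that $P(F(H))$ is within $\epsilon/4$ of the projector $\Pi$ onto the eigenvectors of $H$ above $\sigma$. Applying it takes $\widetilde O(1)$ solves of relative accuracy $\epsilon^{O(1)}/\widetilde O(1)$.

The second block of $2\Pi(0,x)$ is $V_kV_k^Tx$, where $V_k$ holds the top $k$ right singular vectors. Multiplying it by $A$ gives $A_kx$.

To factor $A_k$, apply $V_kV_k^T$ to an $n\times k$ Gaussian matrix $\Omega$. The least singular value of the $k\times k$ Gaussian matrix $V_k^T\Omega$ is at least $(\epsilon/n)^{O(1)}$ with probability $1-\epsilon/2$. So, with inverse polynomial accuracy in the projections, orthonormalizing the result gives $V$ with $|VV^T-V_kV_k^T|\le\epsilon$. Output the factors $AV$ and $V^T$. □

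## 4 Graph Laplacians

For the normalized adjacency matrix of any simple graph without isolated vertices, $S=4n$. Theorem 1 therefore already proves Theorem 3 when $|z|$ is of constant size. Smaller shifts need a preconditioner, and it must not spread the noise created at a vertex. In this section $d_i$ is the degree of $i$, $\chi_e=\mathbf 1_i-\mathbf 1_j$ for an edge $e=ij$, and $|x|_K^2=x^*Kx$.

### 4.1 The Preconditioner

We use two known results.

* **Expander decomposition** ([18], applied repeatedly to the edges that are cut). In time $\widetilde O(N)$, the edges can be partitioned into subgraphs, called pieces, of conductance at least $1/\mathrm{polylog}(n)$. Each vertex lies in at most $\tau=O(\log n)$ pieces.
* **Laplacian solvers** [20]. For a positive definite, symmetric, diagonally dominant matrix, one can construct a symmetric linear operator that lies between $1-\gamma$ and $1+\gamma$ times its inverse. Construction and application both take nearly linear time.

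Let $d_C(i)$ be the degree of $i$ in the piece $C$, let $\mathrm{vol}(C)=\sum_id_C(i)$, and let $m_C(x)=\sum_id_C(i)x_i/\mathrm{vol}(C)$. Define
$$\overline W=\sum_C\frac{d_Cd_C^T}{\mathrm{vol}(C)},\qquad K=(1+|z|)D-\overline W .$$
For real $x$,
$$x^TKx=\sum_C\sum_id_C(i)\big(x_i-m_C(x)\big)^2+|z|\,x^TDx.\tag{11}$$
Cheeger's inequality on each piece gives
$$\tfrac12(L+|z|D)\preceq K\preceq\mathrm{polylog}(n)\,(L+|z|D).\tag{12}$$

By (11), $K$ is a Schur complement of a diagonally dominant matrix with $O(\tau n)$ non-zeros: replace each piece by a star with a new center and edge weights $d_C(i)$. We can therefore apply, in time $\widetilde O(n)$, a fixed symmetric matrix $Z$ with
$$(1-\gamma)K^{-1}\preceq Z\preceq(1+\gamma)K^{-1}.$$

The part of the noise of an edge that escapes from its endpoints is measured by
$$\ell_e=|WD^{-1}\chi_e|_{K^{-1}}+|\overline WD^{-1}\chi_e|_{K^{-1}} .$$

**Lemma 8** *We have $\ell_e\lesssim1$ for every edge, and $\sum_e\ell_e\lesssim\tau n\log n$.*

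The proof is in the appendix. The lemma is related to the observation that effective resistances in well-connected graphs are close to $1/d_i+1/d_j$ [16].

### 4.2 Shifted Systems

**Proof of Theorem 3:** Let $L_z=L-zD$ and $\theta=(1-z)/(1+|z|)$. Since $\mathrm{Re}\,z\le1/2$, we have $1/3\le|\theta|\le1$. Define $A$ by
$$I-A=\theta^{-1}Z^{1/2}L_zZ^{1/2}.$$
Every eigenvalue $\mu$ of $\mathcal L$ satisfies $\gamma/3\le|\mu-z|/(\mu+|z|)\le1$. By (12), it follows that $|A|\lesssim1$ and $|(I-A)^{-1}|\le1/\gamma'$, where $\gamma'=\gamma/\mathrm{polylog}(n)$.

Since $L=\sum_e\chi_e\chi_e^T$, each edge contributes one term to $A$ and one to $A^*$. Both have $u_e=Z^{1/2}\chi_e$, and in both $v_e$ is $u_e$ times a scalar of modulus at most $3$. The remainder is $B=I+\theta^{-1}zZ^{1/2}DZ^{1/2}$.

*The rates.* Compute estimates $\ell_e\le\widehat\ell_e\lesssim\ell_e$ as in Section 5.2, and put
$$r^0_e=\widehat\ell_e+1/d_i+1/d_j+\gamma .$$
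For a function $r$ on the edges, let $\bar r_i$ be its average over the edges at $i$, and let $(\mathcal Tr)_{ij}=(\bar r_i+\bar r_j)/4$. The map $\mathcal T$ has norm $1/2$ on both $\ell_1$ and $\ell_\infty$.

Take $r=\sum_{s=0}^{\nu}\mathcal T^sr^0$ with $\nu=O(\log n)$ large enough that $\mathcal T^{\nu+1}r^0\le r^0$. This is possible because $2/n\le r_e^0\lesssim1$. Then $r\ge\mathcal Tr$, and by Lemma 8,
$$r_e^0\le r_e\lesssim1,\qquad r_e\ge(\bar r_i+\bar r_j)/4,\qquad\sum_er_e\le\widetilde O(n)+2\gamma N.\tag{13}$$

*The hypotheses.* The definition of $K$ gives
$$(1+|z|)K^{-1}\chi_e=D^{-1}\chi_e+K^{-1}\overline WD^{-1}\chi_e .$$
Also $|(Z-K^{-1})\chi_e|_K\le\gamma|\chi_e|_{K^{-1}}\le2\gamma$, because $\chi_e\chi_e^T\preceq L\preceq2K$. Hence
$$Z\chi_e=\frac{D^{-1}\chi_e}{1+|z|}+q_e,\qquad|q_e|_K\le\ell_e+2\gamma\lesssim r_e.\tag{14}$$
Since $L_z=(1-z)D-W$, it follows that
$$Au_e=\theta^{-1}Z^{1/2}\Big(\frac{WD^{-1}\chi_e}{1+|z|}-L_zq_e\Big).$$
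We have $|K^{-1/2}L_zK^{-1/2}|\le3$, so $|Au_e|\lesssim r_e$. The vector $A^*u_e$ is the complex conjugate of $Au_e$ and obeys the same bound.

By (14) and $K\preceq(1+|z|)D$,
$$|u_e|^2\lesssim|Z\chi_e|_K^2\lesssim1/d_i+1/d_j+r_e^2\lesssim r_e .$$
As $\gamma'\le r_e$, condition (2) holds with $w_e=c\,r_e^2$ for an absolute constant $c$.

Next, $\sum_f|v_f^*y|^2\lesssim y^*Z^{1/2}LZ^{1/2}y\lesssim|y|^2$. Finally, (13) and (14) give
$$\sum_fr_f|v_f^*u_e|^2\lesssim\sum_fr_f(\chi_f^TZ\chi_e)^2\lesssim\frac{\bar r_i}{d_i}+\frac{\bar r_j}{d_j}+q_e^TLq_e\lesssim r_e^2 .$$
So (3) and (4) hold once all rates are multiplied by a large constant, with the weights left unchanged.

Theorem 7 now solves the system with $\widetilde O(1/\gamma)$ steps and $\widetilde O(\sum_er_e/\gamma)=\widetilde O(N+n/\gamma)$ uses of terms. Section 5.2 shows that a step costs $\widetilde O(n)$ and a use costs $O(1)$.

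This solves a system in $L_z$ with small relative error in the $K$-norm. Since $|z|D\preceq K\preceq(1+|z|)D$, and $(\mathcal L-z)^{-1}=D^{1/2}L_z^{-1}D^{1/2}$, it suffices to reduce $\epsilon$ by a factor $O(\sqrt{1+1/|z|})$. □

### 4.3 Eigenvectors

**Proof of Corollary 4:** For (i), use the construction of $P(F(\cdot))$ from the proof of Theorem 2, with $\mathcal L$ in place of $H$. The shifts are $z=\lambda+\mathrm iy_j$, with $y_j=2^j\gamma\lambda$ running until it exceeds $2$. Each lies at distance at least $\gamma|z|/2$ from the spectrum, so Theorem 3 applies. Subtract the result from $x$.

For (ii), work in the orthogonal complement of $\ker\mathcal L$. We first solve systems with a real shift $0<z<\lambda_2$ for which $\delta=\lambda_2-z\ge\gamma z/8$. Put
$$\gamma_0=n/(4N),\qquad z_0=(1-\gamma_0)z,\qquad Y=\gamma_0z\,(\mathcal L-z_0)^{-1}.$$
Theorem 3 applies $Y$ in time $\widetilde O(N)$, and
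$$(\mathcal L-z)^{-1}=(I-Y)^{-1}(\mathcal L-z_0)^{-1}.$$
The spectrum of $I-Y$ lies in $[(1+8\gamma_0/\gamma)^{-1},1]$. Chebyshev iteration, which tolerates inverse polynomial errors in its products [10], therefore solves the system in time $\widetilde O(N+\sqrt{Nn/\gamma})$.

We finish by shift-and-invert iteration, as in [9]. Start at $z=1/(4Nn)$, which is at most $\lambda_2/2$. From a random vector, $\widetilde O(1)$ applications of $(\mathcal L-z)^{-1}$ suppress the eigenvalues above $\lambda_2+\delta/4$. This gives a vector with Rayleigh quotient $\widehat\lambda\in[\lambda_2,\lambda_2+\delta/2]$.

If $\widehat\lambda\le(1+\gamma)z$, output this vector. Otherwise $\gamma z<3\delta/2$, and we move to $z'=(z+\widehat\lambda)/2$. Then $\lambda_2-z'\in[\delta/4,\delta/2]$ and $z'\le2\delta/\gamma$, so the condition $\lambda_2-z'\ge\gamma z'/8$ is preserved. Since $\delta$ at least halves each time, there are $O(\log(1/\gamma))$ rounds. □

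## 5 Implementation Details

### 5.1 Touching Only the Sample

We maintain the vector $\sum_es_{e,t}u_e$, which changes only when a term is sampled. A sampled term updates this vector and adds its correction to $y_t$. An unsampled term costs nothing. The times at which each term is sampled are drawn in advance, using geometric gaps, and bucketed by step.

The sum in (5) is a convolution with the past, and it can be computed online [12]. After finishing the first half of a time interval, add its contribution to the second half by one fast Fourier transform, and treat each half recursively. This takes $O(T\log^2T)$ operations and $O(T)$ storage per coordinate.

### 5.2 Avoiding Square Roots

In Section 4 we never form $Z^{1/2}$. We store $x'_t=Z^{1/2}x_t$, block by block, so that $v_e^*x_t$ is a multiple of the difference of two stored coordinates. We accumulate multiples of $\chi_e$ in place of multiples of $u_e$.

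The identity part of $B$ cancels the term $Jx_t$ in (5). After multiplication by $Z^{1/2}$, each block of the right side of (5) is $Z$ applied to a vector assembled from the given right-hand side, $Dx'_t$ and the accumulated edge vectors. Thus a step needs two applications of $Z$.

To estimate the $\ell_e$ we follow [19]. By (11), $K=U^TU$ for a matrix $U$ that can be applied, along with its transpose, in time $O(\tau n)$. For every $f$, $|UZf|$ is within a factor $2$ of $|f|_{K^{-1}}$. Compute $D^{-1}WZU^Tg$ and $D^{-1}\overline WZU^Tg$ for $O(\log(n/\epsilon))$ Gaussian vectors $g$. By the Johnson–Lindenstrauss lemma, their differences across the edges determine every $\ell_e$ to within a constant factor. The total time is $\widetilde O(N)$.

## 6 Conclusions and Future Directions

Omitted entries can be reintroduced so that an iteration converges to the exact answer while each step stays as cheap as a step on a coarse sample. Our scheme differs from the one proposed in [1] in that entries are revisited repeatedly, each at its own rate, instead of being restored for good.

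We have not proved that these rates are optimal, and we have not analyzed the iteration in finite precision. Lemma 8 uses the assumption that the graph is simple and unweighted, and the right bound for weighted graphs remains to be determined. It would also be interesting to quantize the sampled corrections, which would bring the second technique of [1] into the errorless setting.

## 7 Appendix

**Proof of Lemma 8:** Let $P=D^{-1}W$ and $Q=D^{-1}\overline W$. Thus $(Px)_i$ is the average of $x$ over the neighbours of $i$, and $(Qx)_i=\sum_C(d_C(i)/d_i)\,m_C$, where $m_C=m_C(x)$. By duality, for $e=ij$,
$$\ell_e=\sup_x|(Px)_i-(Px)_j|+\sup_x|(Qx)_i-(Qx)_j|,$$
with both suprema over real $x$ satisfying $x^TKx\le1$. Every bound below is uniform over such $x$.

By (12), $x$ changes by at most $\sqrt2$ across an edge. By (11), $|x_i-m_C|\le1$ whenever $i\in C$. So $(Px)_i$ and $(Qx)_i$ are both within $\sqrt2$ of $x_i$, which gives $\ell_e\lesssim1$.

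*Replacing $P$ by $Q$.* We have
$$(Px)_i-(Qx)_i=\frac1{d_i}\sum_C\ \sum_{j:\,ij\in C}(x_j-m_C).$$
The graph is simple, so no pair $(C,j)$ is repeated. By Cauchy–Schwarz and (11),
$$|(Px)_i-(Qx)_i|\le\frac{\sqrt{a_i}}{d_i},\qquad a_i=\sum_C\ \sum_{j:\,ij\in C}\frac1{d_C(j)} .$$
Now $\sum_ia_i=\sum_C|C|\le\tau n$, where $|C|$ is the number of vertices of $C$. Summed over both ends of all edges, these bounds total $\sum_i\sqrt{a_i}\le n\sqrt\tau$. It therefore remains to bound the sum over edges of $\sup_x|(Qx)_i-(Qx)_j|$.

*A graph on the pieces.* Join distinct pieces $C,C'$ with conductance
$$\kappa_{CC'}=\sum_i\frac{d_C(i)\,d_{C'}(i)}{d_i}.$$
The formula for a weighted variance, applied at each vertex, gives
$$\sum_{\{C,C'\}}\kappa_{CC'}(m_C-m_{C'})^2=\sum_i\sum_Cd_C(i)\big(m_C-(Qx)_i\big)^2\le\sum_i\sum_Cd_C(i)(m_C-x_i)^2\le1 .$$
Hence $|m_C-m_{C'}|\le\sqrt{R_{CC'}}$, where $R_{CC'}$ is the effective resistance in this graph. For $i\in C$,
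$$|(Qx)_i-m_C|\le\sum_{C'\ne C}\frac{d_{C'}(i)}{d_i}\sqrt{R_{CC'}} .$$
Applying this at both ends of each edge of each piece,
$$\sum_{e=ij}\sup_x|(Qx)_i-(Qx)_j|\le2\sum_{\{C,C'\}}\kappa_{CC'}\sqrt{R_{CC'}} .$$

*Grouping by size.* Fix a power of two $s$, and consider the pairs with $s\le\min(|C|,|C'|)<2s$.

At most $\tau n/s$ pieces have $s$ or more vertices. The number $\kappa_{CC'}R_{CC'}$ is the probability that the pair belongs to a weighted random spanning tree. A tree has fewer edges inside a set than the set has elements. So over this group,
$$\sum\kappa_{CC'}R_{CC'}\le\tau n/s .$$

Since the graph is simple, all degrees in the smaller piece of a pair are below $2s$. So over the same group,
$$\sum\kappa_{CC'}\le\sum_i\ \sum_{C\ni i,\ |C|<2s}d_C(i)\sum_{C'}\frac{d_{C'}(i)}{d_i}\le2s\tau n .$$

By Cauchy–Schwarz, the group contributes at most $\sqrt2\,\tau n$ to $\sum\kappa_{CC'}\sqrt{R_{CC'}}$. There are $O(\log n)$ groups, which proves the lemma. □
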